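# Limits of Cluster Detectability in the Sparse Popularity Adjusted Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much structural sparsity the Popularity Adjusted Block Model (PABM) can sustain before its communities are lost. Linear independence of the popularity vectors has been regarded as sufficient for detectability. We show that it is not, even for connected networks with generic nonzero entries. If a proportion $s$ of the popularities may vanish, the minimax clustering error for $K$ communities is $s+O(K^{-1/2})$, even when the probability matrix is known. For a family of random sparsity patterns with $d$ nonzero popularities per node, we prove an all-or-nothing transition at $d=2\ln K$, in a window of vanishing width. Above it, the communities are unique, and penalized least squares recovers them in large, well-conditioned networks. Below it, every method misclassifies almost all nodes, however large the network is.

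## 1. Introduction

### 1.1 The Popularity Adjusted Block Model

Block models summarize a network by dividing its $n$ nodes into communities $\mathcal N_1,\dots,\mathcal N_K$. One observes a symmetric adjacency matrix $A$ with independent entries $A_{i,j}\sim\text{Bernoulli}(P_{i,j})$, $i\le j$, and wishes to recover the community $z_i$ of each node $i$.

In the PABM of Sengupta and Chen (2018), node $i$ has a separate popularity $\Lambda_{i,l}\in[0,1]$ in each community $l$, and $P_{i,j}=\Lambda_{i,z_j}\Lambda_{j,z_i}$. Let $\Lambda^{(k,l)}$ be the part of column $l$ of $\Lambda$ indexed by $\mathcal N_k$. Then the blocks of $P$ are

$$P^{(k,l)}=\Lambda^{(k,l)}[\Lambda^{(l,k)}]^T,\qquad k,l=1,\dots,K. \tag{1}$$

This rank one structure underlies the least squares approach of Noroozi, Rimal and Pensky (2021) and the spectral methods of Koo, Tang and Trosset (2023) and Yuan et al. (2025).

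### 1.2 Sparsity and Detectability

Noroozi, Pensky and Rimal (2021), referred to below as NPR, introduced the sparse PABM, where many entries of $\Lambda$ are exactly zero. Their Lemma 4 asserts that $P$ determines the communities whenever the network is connected and $\Lambda^{(k,1)},\dots,\Lambda^{(k,K)}$ are linearly independent for every $k$. Their Theorem 2 bounds the clustering error under a further separation condition, and their Example 1 exhibits a network where zeros make clustering easier. It is natural to ask how widely such guarantees can hold.

Earlier and later work leaves this open. Noroozi, Rimal and Pensky (2021) noticed that zeros can make individual nodes ambiguous when the vectors are linearly dependent, and proposed linear independence as the remedy. Koo et al. (2023) assume that every node has positive popularity in its own community. The sharpest lower bounds known to us, due to Dreveton et al. (2025), come from testing the label of one node at a time. They measure the effect of noise and tend to zero as the signal grows.

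We establish lower bounds that persist without any noise. Zeros can break a community into pieces, and the pieces can be reassembled into different communities with the same matrix $P$. In particular, the uniqueness assertion in Lemma 4 of NPR is false. We describe all reassemblies, determine the worst possible error, and locate the sharp threshold at which reassembly becomes possible for a random pattern.

The reassemblies turn out to be exact colorings of a graph. Such colorings, and the equivalent detachments of complete graphs, were studied by Edwards (1997, 2005). McDiarmid (1982) treated the related achromatic number of dense random graphs, and our question resembles the random jigsaw problem (Balister et al., 2017). We know of no earlier threshold for the recovery of a planted exact coloring.

Section 2 describes the clusterings compatible with $P$ and introduces the random patterns. Section 3.1 treats the worst case, Section 3.2 states the threshold, and Section 3.3 shows that the estimator of NPR attains it. All proofs are in Appendix A.

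## 2. Admissible Clusterings in Sparse PABM

### 2.1 Notation

Write $[K]=\{1,\dots,K\}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$, and $\langle B,B'\rangle=\text{Tr}(B^TB')$. The letter $C$ denotes absolute constants and $C_s$ constants depending only on $s$. Their values may change from line to line.

Clusterings into $K$ classes are denoted by $Z$, and the true one by $Z_*$. The error $\text{Err}(Z,Z_*)$ is the proportion of misclassified nodes, minimized over permutations of the labels. Uniqueness of a clustering is understood up to such permutations.

Node $i$ is *active* in community $l$ if $\Lambda_{i,l}>0$. The set of nonzero entries of $\Lambda$ is $J$, so the proportion of zeros is $1-|J|/(nK)$. The network is *connected* if the graph of pairs with $P_{i,j}>0$ is connected. A clustering is *admissible* if all $K^2$ blocks into which it cuts $P$ have rank at most one.

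### 2.2 The Cell Structure of the Probability Matrix

We use the detectability assumption of NPR.

**Assumption A1.** For each $k$, the matrix $[\Lambda^{(k,1)},\dots,\Lambda^{(k,K)}]$ has rank $K$.

For $x=(k,l)$, extend $\Lambda^{(k,l)}$ by zeros to a vector $w_x\in\mathbb R^n$, called a *profile*, and put $\iota(x)=(l,k)$. Under A1, the $K^2$ profiles are linearly independent. As in Koo et al. (2023), formula (1) can be written as

$$P=\sum_x w_x\,w_{\iota(x)}^T. \tag{2}$$

Link two nodes of the same community if they are active in a common community, and call the resulting connected components *cells*. Each profile $w_x$ is supported in a single cell $v(x)$. The *width* $d_v$ of a cell $v$ is the number of its profiles. Their restrictions to $v$ form a $|v|\times d_v$ matrix $W_v$.

**Assumption A2.** The matrix $\Lambda$ has no zero rows. For no cell $v$ can the rows of $W_v$ be divided into two nonempty sets whose spans meet only at zero.

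Both assumptions are generic. Suppose that no row of $\Lambda$ and no vector $\Lambda^{(k,l)}$ vanishes, and that every row support occurring in a community occurs there more than $K$ times. For almost all nonzero values, the rows with a given support span the corresponding coordinate subspace and cannot be divided as in A2. Overlapping supports give subspaces that meet nontrivially, so A1 and A2 follow.

A coloring $\tau$ of the cells with $K$ colors is *exact* if

$$x\mapsto\big(\tau(v(x)),\ \tau(v(\iota(x)))\big)\quad\text{is a bijection onto }[K]^2. \tag{3}$$

In other words, if $v(x)$ and $v(\iota(x))$ are joined by an edge, every pair of colors occurs on exactly one edge. In an exact coloring, the cells of each color have total width $K$. The true communities define an exact coloring, which we denote by $\sigma$.

**Lemma 1.** *Under A1 and A2, a clustering is admissible if and only if it is constant on the cells and colors them exactly. In this case, $P$ has a representation (1) with this clustering and the same profiles.*

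**Example 1.** Let $K\ge4$ and let $B$ be a nonempty proper subset of $[K-2]$. The nodes of the first $K-2$ communities are active everywhere. Each of the last two communities consists of two cells, one active exactly in $B$ and the other exactly in $[K]\setminus B$. The network is connected, and A1 and A2 hold for large cells with generic values.

Now exchange the two cells active in $B$. This interchanges the color pairs $(K-1,l)$ and $(K,l)$ for $l\in B$, and likewise their transposes, so the new coloring is exact. This contradicts Lemma 4 of NPR, whose proof moves one node while keeping the others in place. For even $K\ge6$ and $|B|=K/2$, every node in this example is active in at least half of the communities.

**Remark 1. The role of A2.** Assumption A2 excludes coincidences unrelated to sparsity. For instance, index the nodes by $(a,b)\in[K]^2$ and let $P_{(a,b),(a',b')}=M_{a,b'}M_{a',b}$, where $M$ is invertible with entries in $(0,1]$. Then A1 holds, yet either coordinate gives an admissible clustering. Our lower bounds do not use such coincidences.

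### 2.3 Random Sparsity Patterns

If every node is active in $d$ communities, A1 requires at least $K/d$ different row supports in each community. We draw a pattern at random among those with exactly this many supports, used equally often.

Let $K=md$ with an integer $m\ge2$, and let $N=Km$. Divide $n=NL$ nodes into $N$ cells of size $L>d$. Fix matrices $W_1,\dots,W_N\in(0,1]^{L\times d}$, in each of which any $d$ rows are linearly independent. Their columns are the $K^2$ profiles. Call a coloring *balanced* if each color is given to $m$ cells. The model $\mathcal R(K,d)$ is generated in two steps.

1. Choose the communities as a uniformly random balanced coloring $\sigma$.
2. Independently for each $k$, assign the $K$ profiles of community $k$ to the positions $\Lambda^{(k,1)},\dots,\Lambda^{(k,K)}$ in uniformly random order.

Thus every node is active in $d$ communities and $|J|=nd$. The profiles in (2) are fixed, while their pairing $\iota$ is random.

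**Lemma 2.** *In the model $\mathcal R(K,d)$, Assumptions A1 and A2 hold. If $d\ge5$, the network is connected with probability at least $1-CK^{-1/2}$.*

## 3. The Errors of Clustering

### 3.1 The Worst Case Errors

Let $\mathcal C(n,K,s)$ be the class of connected models with equal community sizes that satisfy A1 and A2 and have proportion of zeros at most $s$.

**Theorem 1.** *(a) Under A1 and A2, every admissible clustering $Z$ satisfies*

$$\text{Err}(Z,Z_*)\le 1-\frac{|J|}{nK}.$$

*Moreover, $Z_*$ is the only admissible clustering if every node is active in more than $K/2$ communities, or if every node is active in its own community.*

*(b) Let $s\in(0,1)$, $K\ge2$, and let $n\ge K^3$ be a multiple of $K$. Then*

$$s-C_sK^{-1/2}\ \le\ \inf_{\hat Z}\ \sup_{\mathcal C(n,K,s)}\mathbb E\,\text{Err}(\hat Z,Z_*)\ \le\ s,$$

*where the infimum is over all, possibly randomized, procedures that are given $P$.*

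Part (a) is a corrected form of Lemma 4 of NPR, and Example 1 shows that its condition "more than $K/2$" is sharp. The lower bound in (b) also applies to estimators based on $A$, since $A$ can be simulated from $P$.

Theorem 2 of NPR is not contradicted, because its separation condition fails whenever a distant admissible clustering exists. Theorem 1 shows that some such condition is indispensable at every fixed positive level of sparsity.

### 3.2 The Detectability Threshold

In the worst case, uniqueness requires more than $K/2$ nonzero popularities per node. Our main result shows that, for a random pattern, the critical number is $2\ln K$.

**Theorem 2.** *Consider the model $\mathcal R(K,d)$ as $K\to\infty$, with arbitrary $L$ and $W_1,\dots,W_N$ as in Section 2.3.*

*(a) If $d\ge 2\ln K+K^{-1/3}$, then, with probability at least $1-Cd^{-2}$, the only admissible clustering is $Z_*$.*

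*(b) If $d\le 2\ln K-K^{-1/3}$, then, with probability tending to one, the number of admissible clusterings is*

$$\exp\Big\{(1+o(1))\,K^2\Big(\frac{\ln K}{d}-\frac12\Big)\Big\}.$$

*Every procedure $\hat Z$, even one that is given $A$, $P$, the cells and the profiles, satisfies*

$$\mathbb E\,\text{Err}(\hat Z,Z_*)\ \ge\ 1-CK^{-1/24}\sqrt{\ln K}.$$

For each large $K$, at most one integer $d$ is left undecided. Equivalently, in this model $d$ nonzero popularities per node can identify up to $(1+o(1))e^{d/2}$ communities, and no more.

The constant comes from a simple balance. There are roughly $K^{K^2/d}$ colorings, and a typical one is exact with probability roughly $e^{-K^2/2}$. The main work is to rule out colorings that agree with the truth only in part.

**Remark 2. Scope of the lower bounds.** Our constructions contain nodes that are inactive in their own communities. By Theorem 1(a), this is unavoidable. The networks may nevertheless be assortative on average. If all $\Lambda^{(k,l)}$ with $k\ne l$ are multiplied by $\omega\in(0,1]$, as in the simulations of NPR, then $P$ remains a function of $\iota$, and the proof of Theorem 2 is unchanged.

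### 3.3 The Errors of Penalized Least Squares

Let $K$ be known. Let $(\hat Z,\hat P)$ minimize $\|A-\Theta\|_F^2+\text{Pen}$ over clusterings into $K$ classes and matrices $\Theta$ with rank one blocks. We require only $0\le\text{Pen}\le CnK$, which holds for both penalties of NPR.

**Assumption A3.** For some $\kappa\in(0,1)$, all entries of every $W_v$ are at least $\kappa$. Every submatrix formed by at least $L/2$ rows of $W_v$ has $d$-th singular value at least $\kappa\sqrt L$.

Such matrices exist with an absolute constant $\kappa$ once $L\ge Cd$. Indeed, draw the rows $w$ uniformly from $[1/2,1]^d$. For a unit vector $y$, the density of $w^Ty$ is at most $2\sqrt2$ (Ball, 1986), so the slab $|w^Ty|\le1/50$ has probability below $1/8$. Slabs have VC dimension $O(d)$. Hence, with positive probability, none of these slabs contains more than $L/4$ rows, which gives $\kappa=1/100$.

**Theorem 3.** *Consider any realization of $\mathcal R(K,d)$ satisfying A3, and let $L\ge C\kappa^{-8}K^4$ with $C$ large enough. With probability at least $1-e^{-n}$, there is an admissible clustering $Z$ such that*

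$$\text{Err}(\hat Z,Z)\le C\kappa^{-8}K^4/n.$$

Consequently, for fixed $\kappa$ and $n\ge C\kappa^{-8}K^6$, the estimator of NPR has vanishing error above $d=2\ln K$, while the error of every estimator tends to one below it. The threshold therefore holds for the statistical problem, where only $A$ is observed. We make no claim about polynomial time algorithms.

## Appendix A

### A.1 Proof of Theorem 1

**The upper bound.** By Lemma 1, $Z$ is given by an exact coloring $\tau$. The matrix

$$p_{kb}=K^{-1}\sum_{v:\ \sigma(v)=k,\ \tau(v)=b}d_v$$

is doubly stochastic. By Birkhoff's theorem, there is a random permutation $\pi$ with $\mathbb P(\pi(k)=b)=p_{kb}$. A node in cell $v$ is matched correctly by $\pi$ with probability at least $d_v/K$, and it is active in at most $d_v$ communities. Hence some permutation matches at least $|J|/K$ nodes.

Under either additional condition in (a), each community is a single cell of width $K$, so the exact coloring is unique. Returning any admissible clustering gives the upper bound in (b).

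**The construction.** We may assume that $K$ is large in terms of $s$. Put

$$r=\Big\lceil \frac1{1-s}\Big\rceil,\qquad \ell=\Big\lfloor\Big(s-\frac rK\Big)\frac{n}{rK}\Big\rfloor,\qquad n_0=\frac nK-r\ell,\qquad K'=K-r-1.$$

Then $n_0\ge n/(rK)\ge\ell>K$. The first $r+1$ communities have no zeros. Each of the other $K'$ communities has cells numbered $0,\dots,r$. Cell $0$ has $n_0$ nodes, active exactly in $\{r+1,\dots,K\}$. Cell $h\ge1$ has $\ell$ nodes, active only in community $h$. The nonzero values are generic.

The network is connected through the first $r+1$ communities. Each community has at most $r\ell K+rn_0\le sn$ zeros, so the model lies in $\mathcal C(n,K,s)$.

For each $h\ge1$, redistribute the cells numbered $h$ among the $K'$ communities by an independent uniform permutation. The coloring stays exact. By Lemma 1, we obtain a prior on $\mathcal C(n,K,s)$ under which $P$ is constant. It therefore suffices to bound the expected error of a fixed clustering $\hat Z$.

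**The lower bound.** Call a class of $\hat Z$ small if it has at most $n/\sqrt K$ nodes. At most $\sqrt K$ classes are not small. Under any matching of labels, these classes and the first $r+1$ communities account for at most $(\sqrt K+r+1)n/K$ correctly classified nodes.

For the remaining communities $k$, let $x_h(b,k)$ be the fraction of cell $h$ of community $k$ that lies in class $b$. If $b$ is matched to $k$, this pair contributes at most

$$n_0\sum_{h=0}^r x_h(b,k)\le n_0\Big[1+\sum_{h<h'}x_h(b,k)\,x_{h'}(b,k)\Big]$$

correct nodes. The inequality is multilinear and holds on $\{0,1\}^{r+1}$, hence on $[0,1]^{r+1}$.

The sums $F_h(b)=\sum_kx_h(b,k)$ are not random. They satisfy $\sum_bF_h(b)=K'$, and $F_h(b)\le n/(\ell\sqrt K)\le C_s\sqrt K$ for small $b$. Thus, for $h<h'$,

$$\mathbb E\sum_{b\text{ small}}\sum_k x_h(b,k)\,x_{h'}(b,k)=\frac1{K'}\sum_{b\text{ small}}F_h(b)F_{h'}(b)\le C_s\sqrt K.$$

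The double sum does not depend on the matching. So the expected proportion of correct nodes under the best matching is at most $Kn_0/n+C_sK^{-1/2}\le1-s+C_sK^{-1/2}$. ∎

### A.2 Proof of Theorem 2

**Overview.** Lemma 3 in Section A.5 bounds the probability that a given coloring is exact by a product over the true communities. Lemma 4 sums one factor of this product. This row-by-row treatment follows Achlioptas and Naor (2005). Part (a) is then a union bound. For part (b), we compare with the total number of exact colorings, using the planting idea of Achlioptas and Coja-Oghlan (2008).

**Proof.** Throughout, $K$ is large. Let $\psi(p)=p^2\ln(e/p)$, with $\psi(0)=0$. For a map $f:[m]\to[K]$ with frequencies $p_b=|f^{-1}(b)|/m$, define

$$q(f)=\sum_bp_b^2,\qquad R(f)=m\sum_b(1-p_b)\psi(p_b),$$

$$G_\beta(f)=\exp\{-\beta m(1-q(f))+R(f)\}.$$

Since $\psi(p)\le p$,

$$0\le R(f)\le m(1-q(f)). \tag{A.1}$$

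For a coloring $\tau$, let $f_k$ be its restriction to the $m$ cells of the true community $k$. Every exact coloring is balanced. By Lemma 3, for balanced $\tau$,

$$\mathbb P(\tau\text{ is exact}\mid\sigma)\le\prod_{k:\ f_k\text{ nonconstant}}e\,G_\beta(f_k), \tag{A.2}$$

where $\beta=(1-\eta)d/2$ and $\eta=C_0K^{-1/2}\ln K$.

**Uniqueness above the threshold.** Let $S_r$ be the sum of $G_\beta(f)$ over nonconstant maps $f:[m]\to[r]$. We claim that

$$S_K\le CK/d. \tag{A.3}$$

If $d\le8\ln K$, then $\beta\ge\ln K+K^{-1/3}/3$. A map with all frequencies at most $2/3$ has $q(f)\le2/3$. Hence Lemma 4 gives

$$S_K\le CK/d+K^C\exp(-mK^{-1/3}/9),$$

which implies (A.3) because $m\ge K/(8\ln K)$.

If $d>8\ln K$, then $\beta-1\ge3\ln K$. At most $K^{2t+1}$ maps take their most frequent value exactly $m-t$ times. Each has $m(1-q)\ge t$, so $G_\beta\le K^{-3t}$ by (A.1). Therefore $S_K\le K\sum_{t\ge1}K^{-t}\le2\le K/d$.

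The value $G_\beta(f)$ depends only on the partition of $[m]$ induced by $f$. A partition with $j\ge2$ parts is induced by $r(r-1)\cdots(r-j+1)$ maps into $[r]$. This number divided by $r^2$ is nondecreasing in $r$, so $S_r\le r^2S_K/K^2$.

A balanced partition of the cells other than the true one breaks up some number $r\ge2$ of true communities and preserves the rest. Its $r$ new classes can be labeled in $r!$ ways. By (A.2) and (A.3), the expected number of such partitions that are exact is at most

$$\sum_{r=2}^K\binom Kr\frac{(eS_r)^r}{r!}\le\sum_{r\ge2}\Big(\frac{e^3S_K}{K}\Big)^r\le\frac C{d^2}.$$

Together with Lemma 1, this proves (a).

**The number of colorings below the threshold.** Let $\varepsilon=\ln K-d/2\ge K^{-1/3}/2$, so that $\varepsilon N=N\ln K-K^2/2$. Let $\nu=\nu(\iota)$ be the number of exact colorings.

Given $\sigma$, the $(K!)^K$ outcomes of step 2 correspond bijectively to the pairings $\iota$ for which $\sigma$ is exact. Thus $(\sigma,\iota)$ is uniform over all compatible pairs, and, given $\iota$, the coloring $\sigma$ is uniform over the $\nu$ exact colorings.

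Each possible $\iota$ is an involution of $K^2$ objects with $K$ fixed points. There are at most $K^{2K}\sqrt{(K^2)!}$ of these. Since $\mathbb P(\iota)=\nu(\iota)(m!)^K/[N!\,(K!)^K]$, Stirling's formula yields

$$\mathbb E\,\nu^{-1}\le\frac{K^{2K}\sqrt{(K^2)!}\ (m!)^K}{N!\,(K!)^K}\le\exp\{-\varepsilon N+CK\ln K\}. \tag{A.4}$$

Given $\iota$, draw a uniformly random exact coloring $\tau$ independently of $\sigma$, and put $Q=\sum_kq(f_k)$. As $\beta+\varepsilon=\ln K-\eta d/2$, every map $f$ satisfies

$$G_\beta(f)\,e^{\varepsilon mq(f)}\le e^{\varepsilon m+\eta K/2}\,G_{\ln K}(f).$$

Constant maps have $G_\beta=G_{\ln K}=1$. By Lemma 4, the sum of $G_{\ln K}$ over all maps is thus at most $K^C$. Summing (A.2) over colorings gives

$$\mathbb E\big[\nu\,e^{\varepsilon mQ}\big]\le\Big[e\sum_fG_\beta(f)\,e^{\varepsilon mq(f)}\Big]^K\le\exp\{\varepsilon N+C\eta K^2\}. \tag{A.5}$$

Observe that

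$$\frac{\eta K^2}{\varepsilon N}=\frac{\eta d}{\varepsilon}\le CK^{-1/6}\ln^2K. \tag{A.6}$$

Markov's inequality, applied to (A.4) and (A.5), now shows that $\ln\nu=(1+o(1))\varepsilon N$ with probability tending to one. Division by the $K!$ relabelings does not affect this.

**The error below the threshold.** By Jensen's inequality, (A.4) and (A.5),

$$\varepsilon m\,\mathbb EQ\le\ln\mathbb E\big[\nu e^{\varepsilon mQ}\big]+\ln\mathbb E\,\nu^{-1}\le C\eta K^2.$$

By (A.6), it follows that $\mathbb EQ/K\le CK^{-1/6}\ln^2K$.

Let $\Pi_\sigma$, $\Pi_\tau$ and $\hat\Pi$ be the orthogonal projections in $\mathbb R^n$ onto the spans of the class indicators of $\sigma$, $\tau$ and $\hat Z$. Then $\langle\Pi_\sigma,\Pi_\tau\rangle=Q$. Hence $\bar\Pi=\mathbb E(\Pi_\sigma\mid\iota)$ satisfies $\mathbb E\|\bar\Pi\|_F^2=\mathbb EQ$.

Under the best matching, let the class of $\hat Z$ matched to community $k$ have $\hat n_k$ nodes, $a_k$ of them correct. Omitting empty classes and using the Cauchy–Schwarz inequality, we get

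$$\langle\hat\Pi,\Pi_\sigma\rangle\ge\frac Kn\sum_k\frac{a_k^2}{\hat n_k}\ge K\,[1-\text{Err}(\hat Z,Z_*)]^2.$$

By (2), $\hat Z$ and $\sigma$ are independent given $\iota$. Since $\|\hat\Pi\|_F\le\sqrt K$,

$$\mathbb E[1-\text{Err}(\hat Z,Z_*)]^2\le K^{-1}\,\mathbb E\langle\hat\Pi,\bar\Pi\rangle\le\sqrt{\mathbb EQ/K}.$$

Taking square roots completes the proof of (b). ∎

### A.3 Proof of Theorem 3

**The estimation error.** With probability at least $1-e^{-n}$, one has $\|A-P\|_{op}\le C\sqrt n$ (Vershynin, 2018, Corollary 4.4.8). This remains true if the diagonal of $A$ is replaced by zeros. Put $D=\|\hat P-P\|_F^2$. The matrix $P$ is feasible and $\hat P-P$ has rank at most $2K^2$, so

$$D\le2\langle A-P,\hat P-P\rangle+CnK\le CK\sqrt{nD}+CnK.$$

Hence $D\le CK^2n=CK^4L/d$.

**Cells are almost preserved.** We use the block structure of the spectral projection, as do Koo et al. (2023). The projection $U$ onto the column space of $P$ is block diagonal over the cells, with blocks $W_v(W_v^TW_v)^{-1}W_v^T$. By (2) and A3, the nonzero singular values of $P$ are at least $\kappa^2L$.

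Let $\hat U$ project onto the span of the left factors of the blocks of $\hat P$, extended by zeros. It has rank at most $K^2=\text{rank}\,U$, is block diagonal over the classes of $\hat Z$, and satisfies $\hat U\hat P=\hat P$. Therefore

$$\sum_{i,j:\ \hat z_i\ne\hat z_j}U_{i,j}^2\le\|U-\hat U\|_F^2\le2\|(I-\hat U)U\|_F^2\le\frac{2\|(I-\hat U)P\|_F^2}{\kappa^4L^2}\le\frac{2D}{\kappa^4L^2}. \tag{A.7}$$

Call a node $i$ of cell $v$ *stray* if its class contains at most half of $v$. On $v$, column $i$ of $U$ equals $W_vy$, where $W_v^TW_vy$ is the transposed row $i$ of $W_v$. Since $\|W_v\|_{op}^2\le Ld$, we get $\|y\|\ge\kappa/(L\sqrt d)$.

Apply A3 to the nodes of $v$ outside the class of $i$. It shows that column $i$ contributes at least $\kappa^2L\|y\|^2\ge\kappa^4/(Ld)$ to the left side of (A.7). So there are at most $C\kappa^{-8}K^4$ stray nodes. This is fewer than $L$, so every cell $v$ has a strict majority class $\tau(v)$.

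**The majority coloring is exact.** Otherwise, two profiles have the same color pair $(b,b')$ in (3). Restrict $P$ to the non-stray rows of class $b$ and the non-stray columns of class $b'$. By (2), this submatrix is $X_1X_2^T$, where each factor has at least two columns and, by A3, smallest singular value at least $\kappa\sqrt L$.

Its second singular value is thus at least $\kappa^2L$, while the same submatrix of $\hat P$ has rank at most one. Hence $D\ge\kappa^4L^2$, which contradicts $D\le CK^4L/d$ and the assumption on $L$. By Lemma 1, $\tau$ defines an admissible clustering. It differs from $\hat Z$ only at stray nodes. ∎

### A.4 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $X$ be the $n\times K^2$ matrix of profiles. By (2) and A1, $P$ is the product of $X$ and a matrix of full row rank. So $P$ has rank $K^2$, and its rows satisfy the same linear relations as the rows of $X$.

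If $Z$ is admissible, the rows in each of its classes span a space of dimension at most $K$. These $K$ spaces together have dimension $K^2$, so their sum is direct. By A2, no cell is split.

Now let $Z$ be given by a coloring of the cells. Its block $(b,b')$ is the sum of the terms in (2) with color pair $(b,b')$. By linear independence, the rank of the block equals the number of these terms. There are $K^2$ terms and $K^2$ blocks, so all ranks are at most one precisely when (3) holds. Assigning each profile to its color pair gives the representation (1). ∎

**Proof of Lemma 2.** Each $W_v$ has rank $d$, which gives A1. If its rows are split into sets of sizes $a$ and $L-a$, their ranks sum to $\min(a,d)+\min(L-a,d)>d$. This gives A2.

If the network is disconnected, there is a nonempty proper set of cells whose profiles are closed under $\iota$. Any two communities are joined by an edge of the cell graph. So, passing to the complement if necessary, we may assume that the set contains $t_k<m$ cells of community $k$ for every $k$.

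Given $\sigma$, fix such a set and mark the positions $(k,l)$ of its profiles. This produces a zero-one matrix with independent uniform rows having sums $dt_k$. The set is closed precisely when this matrix is symmetric.

A symmetric matrix with given row sums is determined by its entries above the diagonal, and each of these occurs in two rows. Shearer's lemma (Chung et al., 1986) states that, when every coordinate is covered twice, the squared size of a family is at most the product of the sizes of its projections. So there are at most $\prod_k\binom K{dt_k}^{1/2}$ such symmetric matrices. The probability of disconnection is therefore at most

$$\Big[1+\sum_{t=1}^{m-1}\binom mt\binom K{dt}^{-1/2}\Big]^K-1.$$

Since $\binom mt^d\le\binom K{dt}$ and $d\ge5$, the inner sum is at most $\sum_{j=5}^{K-5}\binom Kj^{-3/10}\le CK^{-3/2}$. ∎

### A.5 Supplementary Lemmas

We keep the notation of Section A.2. The next proof adapts the random order argument of Radhakrishnan (1997), in the continuous form of Linial and Luria (2013), to sampling without replacement.

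**Lemma 3.** *There is an absolute constant $C_0$ such that (A.2) holds for all large $K$ and all balanced $\sigma$ and $\tau$.*

**Proof.** Let $p_{kb}$ be the frequency of $b$ in $f_k$. The matrix $p$ is doubly stochastic, and its nonzero entries are at least $1/m$. Let $T_{kl}$ be the color under $\tau$ of the cell carrying $\Lambda^{(k,l)}$. The law $\mu$ of $T$ is uniform on the arrays whose row $k$ contains each symbol $b$ exactly $Kp_{kb}$ times. Every such array satisfies

$$\#\{i\ne l:\ T_{ik}=b\}\le\#\{i\ne l:\ p_{ib}>0\}\le m(1-p_{lb}). \tag{A.8}$$

Call an unordered pair $\gamma=\{k,l\}$, possibly with $k=l$, a *slot*. Its *content* is the unordered pair $\{T_{kl},T_{lk}\}$. Let $\mathcal T$ be the set of arrays for which $\tau$ is exact, and assume it is nonempty. For $T\in\mathcal T$, each unordered pair of symbols is the content of exactly one slot, and $T_{kl}\ne T_{lk}$ for $k\ne l$.

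*Sequential exposure.* Fix an order of the slots. For $T\in\mathcal T$ and an off-diagonal slot $\gamma$, condition $\mu$ on the earlier slots being filled as in $T$. Let $h_\gamma(T)$ be the conditional probability that the content of $\gamma$ differs from all earlier contents.

Fill the slots in turn, conditioning on this event at each off-diagonal slot and stopping if it is impossible. This produces $T\in\mathcal T$ with probability $\mu(T)/\prod_\gamma h_\gamma(T)$. These probabilities sum to at most one, so Jensen's inequality gives

$$\ln\mu(\mathcal T)\le\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\sum_\gamma\ln h_\gamma(T). \tag{A.9}$$

We average (A.9) over the order obtained by giving the slots independent uniform marks in $[0,1]$ and filling them by decreasing marks. It suffices to bound $\sum_\gamma\mathbb E\ln h_\gamma(T)$ for a fixed $T\in\mathcal T$.

*One slot.* Fix $\gamma=\{k,l\}$ with $k\ne l$, and condition on its mark $u$. Call a slot *open* if it is not filled before $\gamma$. The slot $\gamma$ is open, and the others are open independently with probability $u$.

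Choose $i$ uniformly among the indices with $\{k,i\}$ open, and independently $j$ among those with $\{l,j\}$ open. Let $\gamma'$ be the slot of $T$ with content $\{T_{ki},T_{lj}\}$. Then $h_\gamma$ is the probability, given the order, that $\gamma'$ is open.

Rows $k$ and $l$ share no slot except $\gamma$, so $i$ and $j$ are independent given $u$ alone. Moreover,

$$\frac1K\le\mathbb P(i=l)=\mathbb E\,\frac1{1+\text{Bin}(K-1,u)}\le\frac1{Ku}.$$

By symmetry, $i$ has the law $(1-\lambda)\delta_l+\lambda\,\text{Unif}[K]$, where $0\le1-\lambda\le1/(Ku)$. Likewise, $j$ has the law $(1-\lambda)\delta_k+\lambda\,\text{Unif}[K]$.

Given $(i,j)$, any slot other than $\gamma$, $\{k,i\}$ and $\{l,j\}$ is open with probability at most $u$. Indeed, opening it cannot increase the probability of choosing $(i,j)$. To handle the three exceptions, put

$$x_{kl}=p_{k,T_{kl}},\qquad \xi_\gamma=1-\frac{x_{kl}+x_{lk}}2,\qquad y_{kl}=\frac1K\sum_{i\ne l}p_{l,T_{ik}},$$

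and suppose that $u\ge u_0=K^{-1/2}$, so that $\lambda\ge1-u_0$. The exceptions are covered by the following events.

- The event $(T_{ki},T_{lj})=(T_{kl},T_{lk})$ has probability $(1-\lambda+\lambda x_{kl})(1-\lambda+\lambda x_{lk})$. This is at most $\theta_0=[1-(1-u_0)\xi_\gamma]^2$.
- The event $(T_{ki},T_{lj})=(T_{lk},T_{kl})$ has probability at most $\theta_1=p_{k,T_{lk}}\,p_{l,T_{kl}}$, because $T_{kl}\ne T_{lk}$.
- The event $\gamma'=\{k,i\}\ne\gamma$ means that $i\ne l$ and $T_{lj}=T_{ik}$. By (A.8) with $b=T_{lk}$, its probability is at most $y_{kl}+(1-x_{lk})/(Ku)$. Adding the symmetric event $\gamma'=\{l,j\}\ne\gamma$ gives at most $\theta_2=y_{kl}+y_{lk}+2\xi_\gamma/(Ku)$.

Thus $\mathbb E(h_\gamma\mid u)\le u+(1-u)\theta_0+\theta_1+\theta_2$. By Jensen's inequality,

$$\mathbb E(\ln h_\gamma\mid u)\le\ln\big(u+(1-u)\theta_0\big)+\ln(1+\theta_1/u)+\theta_2/u. \tag{A.10}$$

For $u<u_0$, we use only $\ln h_\gamma\le0$.

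*Integration.* The logarithmic mean is at least the geometric mean. Hence, with endpoint values understood by continuity,

$$\int_0^1\ln\big(u+(1-u)\theta_0\big)\,du=-1+\frac{\theta_0\ln(1/\theta_0)}{1-\theta_0}\le-1+\sqrt{\theta_0}=-(1-u_0)\xi_\gamma.$$

Since $u+(1-u)\theta_0\ge u^{1-\theta_0}$ and $1-\theta_0\le2\xi_\gamma$, removing $[0,u_0]$ increases this integral by at most $2\xi_\gamma u_0\ln(e/u_0)$.

For the second term in (A.10), we use

$$(1+pp'/u)^2\le(1+p^2/u)(1+p'^2/u),\qquad\int_0^1\ln(1+p^2/u)\,du\le2\psi(p).$$

The third term integrates over $[u_0,1]$ to at most $(y_{kl}+y_{lk})\ln K+2u_0\xi_\gamma$. Altogether,

$$\mathbb E\ln h_\gamma\le-(1-Cu_0\ln K)\,\xi_\gamma+\psi(p_{k,T_{lk}})+\psi(p_{l,T_{kl}})+(y_{kl}+y_{lk})\ln K. \tag{A.11}$$

*Summation.* We have $\sum_lx_{kl}=Kq(f_k)$, and the columns of $p$ sum to one. Therefore

$$\sum_\gamma\xi_\gamma=\frac12\sum_k\big[K(1-q(f_k))-(1-x_{kk})\big],$$

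$$\sum_{k,l}y_{kl}=\frac1K\sum_{i,k}(1-x_{ik})=\sum_i(1-q(f_i)).$$

By (A.8), $\sum_{l\ne k}\psi(p_{k,T_{lk}})\le R(f_k)$. If $f_k$ is constant, then $1-x_{kk}$, $1-q(f_k)$ and $R(f_k)$ all vanish. Summing (A.11) and inserting the result into (A.9), we obtain

$$\ln\mu(\mathcal T)\le\sum_{k:\ f_k\text{ nonconstant}}\Big[1-(1-\eta)\frac K2\,(1-q(f_k))+R(f_k)\Big]$$

for a sufficiently large $C_0$. As $K=md$, this is (A.2). ∎

**Lemma 4.** *Let $K$ be large and $d\le8\ln K$. The sum of $G_{\ln K}(f)$ over nonconstant maps with some frequency above $2/3$ is at most $CK/d$. The sum over maps with all frequencies at most $2/3$ is at most $K^C$.*

**Proof.** The function $(y/m)\ln K-\frac34\ln y$ is convex, and $m\ge K/(8\ln K)$. Checking the endpoints gives

$$K^{y/m}\le2y^{3/4},\qquad1\le y\le2m/3. \tag{A.12}$$

Suppose that the most frequent value of $f$ is taken $m-t$ times, where $1\le t<m/3$. There are at most $K(emK/t)^t$ such maps. Each satisfies $2t(1-t/m)\le m(1-q(f))\le2t$, so $R(f)\le2t$ by (A.1). By (A.12), the first sum is at most

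$$K\sum_{1\le t<m/3}\Big(\frac{e^3K^{2t/m}}{dt}\Big)^t\le K\sum_{t\ge1}\Big(\frac{4e^3}{d\,t^{1/4}}\Big)^t\le\frac{CK}d.$$

For the second sum, let $g(0)=1$, let $g(y)=0$ for $y>2m/3$, and otherwise let

$$g(y)=\exp\Big\{\frac{y^2}m\ln\frac{eKm}y\Big\}.$$

The second sum is at most $\mathbb E\prod_bg(|f^{-1}(b)|)$ for a uniformly random $f$. The counts $|f^{-1}(b)|$ are distributed as $K$ independent copies of $Y\sim\text{Poisson}(1/d)$, conditioned to sum to $m$. This event has probability at least $1/(e\sqrt m)$, so the sum is at most $e\sqrt m\,[\mathbb Eg(Y)]^K$.

For $1\le y\le2m/3$, we have $\ln g(y)\le3y^2\ln K/m$. By (A.12), also $g(y)\le(eK^{y/m})^y\le(2ey^{3/4})^y$. Using $g-1\le g\ln g$, we conclude that

$$\mathbb Eg(Y)\le1+\frac{3\ln K}m\sum_{y\ge1}y^2\Big(\frac{2e^2}{d\,y^{1/4}}\Big)^y\le1+\frac{C\ln K}{md}.$$

Since $md=K$, the second sum is at most $K^C$. ∎
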